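\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\me}{\mathbb{E}}
\newcommand{\mr}{\mathbb{R}}
\newcommand{\mq}{\mathbb{Q}}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Tight Bounds on Following the Central Path of Non-Archimedean Programs with a Fixed Number of Monosemia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work studies convex quadratic programs in $n$ variables, strictly feasible and with a nonempty bounded optimal set, whose data are real combinations of the powers $\alpha^g$ of an infinite number $\alpha$, with $g$ in a set $G$ of $l$ exponents.
Their central path splits into phases, on each of which every variable is within a finite factor of a monomial in the duality gap.
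For every $G$, the worst-case number of phases met while the gap falls by a factor $\alpha^W$ is proved to be $\Theta(|(nG-nG)\cap[0,W]|)$, where $nG$ is the $n$-fold sumset and the constants depend only on $l$.
The lower bound is attained by a linear program.
It also bounds the number of steps of any method that moves along segments, or polynomial arcs of bounded degree, and stays within a finite factor of the central path.
Thus the factor $l$ in the iteration bound stated by Fiaschi and Cococcioni for their non-Archimedean interior point method does not extend, for such methods, to arbitrary exponents.
For fixed $l\ge2$ and the worst $G$, taking the gap from the largest to the smallest power in the data requires $\Theta(n^{l-2})$ phases, and longer runs require $\Theta(n^{l-1})$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
Interior Point Methods (IPMs) solve Linear Programming (LP) and convex Quadratic Programming (QP) problems by following the central path \cite{Wright}.
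When a model contains priorities or unbounded penalties, it is convenient to let its data be infinite or infinitesimal \cite{CPS}.
Fiaschi and Cococcioni \cite{FC} designed an IPM for such data, called NA-IPM, in which a number is a sum of $l$ \emph{monosemia}, i.e., real multiples of powers $\alpha^{g(1)},\ldots,\alpha^{g(l)}$ of an infinite number $\alpha$.
Their Theorem 2 states a bound of $O(ln^2|\log\varepsilon|)$ iterations for $n$ variables and $l$ consecutive monosemia.
Its proof admits any decreasing sequence of rational exponents and spends one standard IPM run on each of them.
This raises the question of how many stages a given set of exponents really requires.

Earlier work covers two extreme situations.
If the constraint matrix of an LP is real, Vavasis and Ye \cite{VY} show that the path has $O(n^2)$ long and almost straight parts, whatever the other data are.
In the opposite direction, Allamigeon, Benchimol, Gaubert and Joswig \cite{ABGJ} built non-Archimedean LPs whose paths have exponentially many pieces.
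Their bound was extended to all self-concordant barriers in \cite{AGV} and to Markov decision processes in \cite{KV}, while \cite{ADLNV} gives an IPM that matches the number of pieces up to a polynomial factor.
These hard instances choose new exponents at every level of the construction.
Cut down to $l$ exponents, they give $2^{\Omega(l)}$ pieces, a bound that does not grow with $n$.
The closest analogue of the present question concerns mean payoff games.
There, Fijalkow, Gawrychowski and Ohlmann \cite{FGO} bound the size of universal graphs by the number of sums of $n$ weights, and prove a lower bound $\Omega(n^{k-2})$ for a suitably chosen set of $k$ weights.

This work settles the question for every exponent set $G$ of a given size $l$.
It considers strictly feasible convex QPs with a nonempty bounded optimal set.
A \emph{phase} is an interval of the duality gap on which each variable of the central path is within a finite factor of a monomial in the gap.
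By Theorem \ref{th:main}, the worst-case number of phases met while the gap falls by a factor $\alpha^W$ is
\[
\Theta\big(\,|(nG-nG)\cap[0,W]|\,\big),
\]
with constants that depend only on $l$.
For the range from $\alpha^{g(1)}$ to $\alpha^{g(l)}$, the cardinality above equals $l$ when the exponents are equally spaced, in agreement with \cite{FC}.
For other integer exponents it is of order $n^{l-2}$, which outgrows $ln^2$ already with five monosemia.
The dependence of the degree on $l$ survives even when the only constraint is $x\ge0$ and all the non-Archimedean numbers lie in a convex cost function (Proposition \ref{pr:orthant}).

The main contribution is the lower bound.
It uses the folding constraints of \cite{ABGJ}, in the rescaled form of \cite{KV}.
The difficulty is that $G$ is given, so the exponents that the folds need must be manufactured from it.
A single one may take $n$ variables, and a constant-factor loss at each fold would spoil the degree in $n$.
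The key step is an exchange argument showing that all the exponents together can be approximated with $O(n)$ variables and with summable relative errors.

The lower bound applies to methods that stay within a finite factor of the central path and move along segments or arcs of bounded degree.
It says nothing on runs that leave every such neighborhood.
The upper bound counts phases, and it is turned into a bound on iterations only for LP.
Finally, the hard instances belong to the general class treated in Theorem 2 of \cite{FC}.
No lower bound is claimed for lexicographic problems with real constraints and individually convex objectives.

Section \ref{sec:review} reviews the setting and defines what is counted.
Section \ref{sec:sumsets} develops the tools on sums of exponents, and Section \ref{sec:main} proves the two bounds.
Section \ref{sec:examples} works out four examples, and Section \ref{sec:conclusions} concludes.

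\section{Reviewing non-Archimedean path following}
\label{sec:review}

\subsection{Numbers, problems and the central path}
As in \cite{FC}, $\me\supset\mr$ is the non-standard ordered field of Alpha Theory \cite{BDN}, and $\alpha\in\me$ is a positive infinite number.
The facts of real algebra and finite-dimensional convexity used below hold in $\me$ by the Transfer Principle.
For nonnegative $\xi,\zeta\in\me$, the notation $\xi\lesssim\zeta$ means that $\xi\le C\zeta$ for some real $C$, and $\xi\asymp\zeta$ means that $\xi\lesssim\zeta\lesssim\xi$.
These real constants may depend on the whole problem, including $n$.

\begin{definition}[$G$-problem]
Let $G\subset\mr$ have $l$ elements.
A $G$-problem is a program
\begin{equation}
\min\ f(x)=\tfrac12x^TQx+c^Tx\qquad\text{s.t.}\qquad Ax=b,\quad x\ge0,\quad x\in\me^n,
\label{eq:qp}
\end{equation}
in which each entry of $A,b,c,Q$ is a real linear combination of the numbers $\alpha^g$, $g\in G$.
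It is required that $Q\succeq0$, that $A$ has full row rank, that some feasible point is positive, and that the optimal set is nonempty and bounded in $\me^n$.
\end{definition}

Dividing all the data by $\alpha^{\max G}$ translates $G$ and only rescales the cost function.
Hence $\max G=0$ is assumed from now on.

For $\mu\in\me$, $\mu>0$, the central path point $(x(\mu),\lambda(\mu),s(\mu))$ is the unique solution of
\[
Ax=b,\qquad A^T\lambda+s-Qx=c,\qquad x_is_i=\mu\quad(i=1,\ldots,n),\qquad x,s>0.
\]
Let $f^*$ be the optimal value and set
\[
\psi_i(\mu)=\max\{x_i \mid x\text{ feasible},\ f(x)-f^*\le\mu\}.
\]
For LP this is the max central path of \cite{ADLNV}, and the next lemma adapts their Lemma 1.2.

\begin{lemma}
\label{le:proxy}
For $\mu>0$ and $t\ge1$ one has $\psi_i(\mu)\le\psi_i(t\mu)\le t\psi_i(\mu)$ and $\frac{1}{n+1}\psi_i(\mu)\le x_i(\mu)\le n\psi_i(\mu)$.
\end{lemma}
\begin{proof}
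The first claim holds because $\psi_i$ is concave, nondecreasing and nonnegative on $\mu\ge0$.
For any feasible $y$, convexity gives
\[
0\le s(\mu)^Ty=n\mu+\nabla f(x(\mu))^T(y-x(\mu))\le n\mu+f(y)-f(x(\mu)).
\]
An optimal $y$ yields $f(x(\mu))-f^*\le n\mu$, so $x_i(\mu)\le\psi_i(n\mu)\le n\psi_i(\mu)$.
A point $y$ attaining $\psi_i(\mu)$ yields $s_i(\mu)\psi_i(\mu)\le(n+1)\mu$.
\end{proof}

\subsection{What is counted}
The first definition measures the path itself.
For LP it corresponds to the tropical segments of \cite{ABGJ} and the polarized segments of \cite{ADLNV}.
The second describes the run of an algorithm.

\begin{definition}[Phase]
An interval $[\mu',\mu'']$ with $\mu'>0$ is a phase if for each $i$ there are $\kappa_i\in\me$ and a \emph{slope} $p_i\in\mr$ such that $x_i(\mu)\asymp\kappa_i\mu^{p_i}$ on the interval, with constants independent of $\mu$.
\end{definition}

\begin{definition}[Trajectory]
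A point $x\in\me^n$, feasible or not, is \emph{central at level} $\mu$ if $x>0$ and $x_i\asymp x_i(\mu)$ for all $i$.
A trajectory of degree $d\ge1$ is a continuous curve made of one or more, but finitely many, polynomial arcs $[0,1]\to\me^n$ of degree at most $d$, each point of which is central at some level.
Here $[0,1]$ is an interval of $\me$.
The trajectory \emph{crosses} $[\mu',\mu'']$ if it starts at a level at least $\mu''$ and ends at a level at most $\mu'$.
\end{definition}

The next lemma relates this notion to the usual algorithms.
The residuals are denoted by $r_b=Ax-b$ and $r_c=A^T\lambda+s-Qx-c$.

\begin{lemma}
\label{le:central}
Fix a $G$-problem and $\mu''>0$.
\begin{enumerate}
\item[(a)] There is a positive $\rho\in\me$ with the following property.
If $x,s>0$, $\mu=x^Ts/n\le\mu''$, $\|(r_b,r_c)\|\le\rho\mu$, and $x_is_i\ge\gamma\mu$ for all $i$ and some real $\gamma>0$, then $x$ is central at level $\mu$.
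\item[(b)] Let $x',x''$ be central at levels $\mu'\le\mu''$, and suppose that for each $i$ either $x'_i\asymp x''_i$ or $x'_i/\mu'\asymp x''_i/\mu''$.
Then $(1-t)x'+tx''$ is central at level $(1-t)\mu'+t\mu''$ for all $t\in[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $w=A^T(AA^T)^{-1}r_b$, $\hat x=x(\mu)+w$ and $\hat s=s(\mu)+r_c+Qw$.
By Lemma \ref{le:proxy}, the ratios $x_i(\mu)/\mu$ and $s_i(\mu)/\mu=1/x_i(\mu)$ have a positive lower bound in $\me$ for $\mu\le\mu''$.
So, if $\rho$ is small enough, each entry of $(\hat x,\hat s)$ lies between $\frac12$ and $\frac32$ times that of $(x(\mu),s(\mu))$.
The points $(x,\lambda,s)$ and $(\hat x,\lambda(\mu),\hat s)$ have the same residuals, whence $(x-\hat x)^T(s-\hat s)=(x-\hat x)^TQ(x-\hat x)\ge0$.
Therefore
\[
x^Ts(\mu)+x(\mu)^Ts\le2(x^T\hat s+\hat x^Ts)\le2(x^Ts+\hat x^T\hat s)\le7n\mu .
\]
This gives $x_i\le7nx_i(\mu)$ and $s_i\le7ns_i(\mu)$, and then $x_i\ge\gamma\mu/s_i\ge\gamma x_i(\mu)/(7n)$.

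(b) By Lemma \ref{le:proxy}, both $\psi_i(\mu)$ and $\psi_i(\mu)/\mu$ are monotone.
On $[\mu',\mu'']$ one thus has $x_i(\mu)\asymp x_i''$ in the first case and $x_i(\mu)\asymp\mu x_i''/\mu''$ in the second.
Both relations are preserved by convex combinations.
\end{proof}

Part (a) covers the wide neighborhood of feasible IPMs.
It also covers, for $\mu\le\mu''$, the infeasible neighborhood $\mathcal N_{-\infty}(\gamma,\beta)$ of \cite{FC,Wright} when the start is $x^0=s^0=\zeta\mathbf 1$, $\lambda^0=0$ with $\zeta\in\me$ large enough, because $\|(r_b^0,r_c^0)\|/\mu^0$ tends to zero as $\zeta$ grows.
Part (b) concerns updates that lower the order of magnitude of the small entries, as NA-IPM does between two stages.
If such an update joins two central points, it counts as one segment.
Finally, for LP the point of gap $\mu$ on the path of any self-concordant barrier has $i$-th entry at least $\psi_i(\mu)$ divided by a constant depending on the barrier parameter \cite[Section 10]{ADLNV}; see also \cite{AGV}.
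So the notion of central point is the same for all such barriers with a finite parameter.

\section{Sums of exponents}
\label{sec:sumsets}
This section deals with real numbers only.
It introduces the quantity that governs the complexity, and then prepares the exponents of the hard problems.

\subsection{Cost and covering}
Let $kG$ be the set of sums of $k$ elements of $G$, with repetitions allowed, and put
\[
B_k=kG-kG,\qquad N(k,W)=|B_k\cap[0,W]|.
\]
The sets $B_k$ are symmetric, contain $0$ and increase with $k$.

\begin{definition}[Cost and covering constant]
For $e\in\bigcup_kB_k$, $\cost(e)$ is the least $k$ such that $e\in B_k$.
An integer $K$ is a covering constant of $G$ if, for every integer $k\ge1$, the set $B_{2k}$ can be partitioned into at most $K$ classes so that any two elements of one class differ by an element of $B_k$.
\end{definition}

\begin{lemma}
\label{le:cover}
The number $(4l)^{l-1}$ is a covering constant of $G$.
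If $K$ is any covering constant, $j\ge1$, and $I$ is an interval of length $W$, then $|B_{2^jk}\cap I|\le K^jN(k,W)$.
\end{lemma}
\begin{proof}
Write each element of $B_{2k}$ as $\sum_{g\in G\setminus\{0\}}a_gg$ with integers $|a_g|\le2k$, and cut $[-2k,2k]^{l-1}$ into $(4l)^{l-1}$ cubes of side $k/l$.
Two vectors in one cube are at $\ell_1$-distance at most $k$.
Since $\pm g\in B_1$, this proves the first claim.
For the second, intersect a class with $I$ and subtract the smallest element of the intersection.
The result lies in $B_k\cap[0,W]$.
This is the case $j=1$, and induction gives the others.
\end{proof}

\subsection{How to obtain many folds at a low cost}
\begin{definition}[Ladder]
A ladder is a sequence of positive reals $y_1,\ldots,y_h$ with $y_j\ge2y_{j+1}$.
An \emph{approximation} of it is a sequence $\delta_j=(1-\varepsilon_j)y_j$ with $\varepsilon_j\ge0$ and $\sum_j\varepsilon_j\le\frac18$.
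\end{definition}

Three results are needed.
Lemma \ref{le:ladder} finds a long ladder by an elementary halving argument.
Lemma \ref{le:cheap} replaces it with a cheap approximation, and Lemma \ref{le:fold} shows that an approximation is almost as good as the ladder itself.

\begin{lemma}
\label{le:ladder}
For every finite nonempty $S\subset\mr$, the set $S-S$ contains a ladder of length at least $\log_2|S|$.
\end{lemma}
\begin{proof}
If $|S|=1$, take the empty ladder.
Otherwise let $y_1=\max S-\min S$.
One closed half of $[\min S,\max S]$ contains at least $|S|/2$ points of $S$, and their differences are at most $y_1/2$.
Apply induction to these points.
\end{proof}

\begin{lemma}
\label{le:cheap}
Let $K$ be a covering constant, and put $\nu=\lceil\log_2K\rceil$ and $K'=2K(\nu+6)$.
If $k$ is a power of two, every ladder $y_1,\ldots,y_h$ in $B_k$ has an approximation with $\sum_j\cost(\delta_j)\le K'k+h$.
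\end{lemma}
\begin{proof}
Start with $\delta_j=y_j$ and all indices active, and perform rounds $i=1,\ldots,\log_2k$.
Before round $i$, every active $\delta_j$ will lie in $B_{2k/2^i}$, and $0<\delta_j\le y_j$ will hold for all $j$.

In round $i$, partition the active indices into at most $K$ classes so that the values $\delta_j$ of one class differ by elements of $B_{k/2^i}$.
Put $t_i=i+\nu+4$.
In each class, freeze the $t_i$ largest indices, or all of them if there are fewer.
If $r$ is the largest index of the class, replace $\delta_j$ with $\delta_j-\delta_r$ for each index $j$ of the class that is still active.
The new values lie in $B_{k/2^i}$.

Such a replacement increases $\varepsilon_j=1-\delta_j/y_j$ by $\delta_r/y_j\le2^{j-r}$.
Within a class the numbers $r-j$ are distinct and at least $t_i$.
Round $i$ therefore increases $\sum_j\varepsilon_j$ by at most $K2^{1-t_i}\le2^{-i-3}$.
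The sum never exceeds $\frac18$, which also keeps all the $\delta_j$ positive.

At most $Kt_i$ values are frozen in round $i$, each of cost at most $2k/2^i$.
Their total cost over all rounds is at most $2Kk\sum_{i\ge1}(i+\nu+4)2^{-i}=K'k$.
Each value that is active at the end has cost $1$.
\end{proof}

\begin{lemma}
\label{le:fold}
Let $\delta_1,\ldots,\delta_h$ approximate a ladder $y_1,\ldots,y_h$, with $h\ge1$.
Define $F_0(z)=z$ and $F_j(z)=|F_{j-1}(z)|-\delta_j$.
Then $(-2y_1,2y_1)$ contains a decreasing sequence of $2^{h-1}+1$ points at which $F_h$ is nonzero and alternates in sign.
\end{lemma}
\begin{proof}
For $\sigma\in\{-1,1\}^h$ and $0\le j\le h$, put $S_j=\sum_{i>j}\sigma_i\delta_i$.
Call $\sigma$ good if $|S_j|<\delta_j$ for $j=1,\ldots,h$.
The first step is to show that at least half of the sign vectors are good.

Choose $\sigma$ uniformly at random and fix $j\ge1$.
Recall that $\delta_i\le2^{j-i}y_j$ for $i>j$.
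If $\varepsilon_j<2^{j-h}$, then always $|S_j|\le(1-2^{j-h})y_j<\delta_j$.
Otherwise, let $p$ be the largest integer with $2^{-p}\ge\varepsilon_j$, so that $3\le p\le h-j$.
Suppose that $\sigma_{j+1},\ldots,\sigma_{j+p}$ are not all equal.
Then the positive terms of $S_j$ miss one of these indices, and so do the negative terms.
Each of the two groups has total size less than $(1-2^{-p})y_j\le\delta_j$, and so $|S_j|<\delta_j$.
The condition on $j$ thus fails with probability at most $2^{1-p}<4\varepsilon_j$.
Summing over $j$, the vector $\sigma$ is good with probability at least $\frac12$.

For a good $\sigma$, the number $S_{j-1}=\sigma_j\delta_j+S_j$ is nonzero and has sign $\sigma_j$.
Hence $S_0$ determines $\sigma_1,\sigma_2,\ldots$ in turn, and induction gives $F_j(S_0)=\sigma_jS_j$ for $j\ge1$.
In particular $F_h(S_0)=0$, while $F_j(S_0)\ne0$ for $j<h$.
So $F_h$ is affine with slope $\pm1$ near $S_0$, and it changes sign there.
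This happens at no fewer than $2^{h-1}$ distinct points, all with $|S_0|<2y_1$.
Take a point close to each of them on either side, and extract an alternating subsequence.
\end{proof}

\section{Complexity of non-Archimedean path following}
\label{sec:main}
This section first bounds the number of phases of any $G$-problem, then builds the hard problems, and finally shows that the two estimates match.

\subsection{Where a phase can end}
The idea is that the behavior of the path changes only at values of $\mu$ given by Cramer's rule.
In what follows, a problem has \emph{$L$-bit coefficients} if all the real coefficients in its data are integers of absolute value at most $2^L$.

\begin{proposition}
\label{pr:upper}
There is an absolute integer constant $C_0$ such that, for every $G$-problem, an interval $[\mu',\mu'']$ with $\mu'>0$ is a phase whenever its interior contains no $\alpha^e$ with $e\in B_{C_0n}$.
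Its slopes can be taken in $\{0,\frac12,1\}$, and in $\{0,1\}$ if $Q=0$.
With $L$-bit coefficients, the constants of the phase are at most $2^{O(n(L+\log2nl))}$.
\end{proposition}
\begin{proof}
Fix $i$, and let $\mathbf e_i$ be the $i$-th unit vector.
For $J\subseteq\{1,\ldots,n\}$, let $\Pi_J$ be the polyhedron of the points $(x,\lambda,s,\tau)$ such that
\[
Ax=b,\quad A^T\lambda+s-Qx+\tau\mathbf e_i=c,\quad x,s,\tau\ge0,\quad x_j=0\ (j\in J),\quad s_j=0\ (j\notin J).
\]
It is pointed, since $A$ has full row rank.
The $x$-part $y$ of any of its points minimizes $f(x)-\tau x_i$ on the feasible set.
Consequently
\begin{equation}
f(y)\le f(x)\quad\text{for every feasible }x\text{ with }x_i\ge y_i.
\label{eq:mono}
\end{equation}

\emph{Step 1: a formula for $\psi_i$.}
For each nonempty $\Pi_J$, let $v$ be the $x$-part of a vertex minimizing $x_i$.
If $x_i$ is bounded on $\Pi_J$, let $v+\Delta$ be the $x$-part of a vertex maximizing it, and put $T=1$.
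Otherwise, let $\Delta$ be the $x$-part of an extreme direction with $\Delta_i>0$, and put $T=\infty$.
Write
\[
f(v+t\Delta)-f^*=a_0+a_1t+a_2t^2.
\]
Clearly $a_0,a_2\ge0$, and $a_1\ge0$ by \eqref{eq:mono}.
With the dependence of these quantities on $J$ understood, define
\[
t_J(\mu)=\min\Big\{T,\ \frac{\mu}{a_1},\ \sqrt{\frac{\mu}{a_2}}\Big\},\qquad
\Psi_i(\mu)=\max_{J:\ a_0\le\mu}\ \max\{v_i,\ \Delta_it_J(\mu)\}.
\]
Terms with a zero denominator are omitted, and $t_J(\mu)\neq\infty$ because the level sets of the problem are bounded.

If $a_0\le\mu$, the point $v+t_J(\mu)\Delta$ is feasible and has $f-f^*\le3\mu$.
Thus $\Psi_i(\mu)\le\psi_i(3\mu)\le3\psi_i(\mu)$.
Conversely, let $x$ minimize $f$ among the feasible points with $x_i\ge\psi_i(\mu)$, so that $f(x)-f^*\le\mu$.
By the KKT conditions, $x$ is the $x$-part of a point of some $\Pi_J$.
For this $J$, choose $t$ between $0$ and $T$ with $v_i+t\Delta_i=x_i$.
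By \eqref{eq:mono}, $f(v+t\Delta)\le f(x)$, and therefore $a_0\le\mu$ and $t\le t_J(\mu)$.
This shows that $\psi_i(\mu)\le2\Psi_i(\mu)$.

\emph{Step 2: the break values.}
The function $\Psi_i$ is built by maxima and minima from finitely many terms $\kappa\mu^p$ with $p\in\{0,\frac12,1\}$, and $p=\frac12$ is absent if $Q=0$.
Call \emph{break values} the positive numbers $a_0$ and the positive $\mu$ at which two nonzero terms with different $p$ agree.
On an open interval without break values, $\Psi_i$ coincides with a single term.

Consider the minors of the augmented matrix of the first two groups of equations defining $\Pi_J$; they have order at most $2n$.
Up to sign, the nonzero coordinates of a vertex of $\Pi_J$ are ratios of such minors with a common denominator, and an extreme direction can be scaled to consist of such minors and zeros.
Moreover, $f^*$ is attained at a vertex with $\tau=0$ of some $\Pi_J$.
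Two terms with coefficients $\kappa,\kappa'$ agree at $(\kappa/\kappa')^{\pm2}$ if one of them has $p=\frac12$, and at $(\kappa/\kappa')^{\pm1}$ otherwise, so the square roots disappear.
Every break value is therefore a quotient of two integer polynomials in the entries of $A,b,c,Q$, of degree at most $C_0n$ and with coefficients of total size $(2n)^{O(n)}$.

Since $0\in G$, both polynomials expand into real combinations of the powers $\alpha^e$, $e\in(C_0n)G$.
Their leading monosemia show that each break value lies in $[\alpha^e/H,H\alpha^e]$ for some $e\in B_{C_0n}$, with one real $H\ge1$ for all of them.
With $L$-bit coefficients the leading coefficients are nonzero integers of size at most $(2nl2^L)^{O(n)}$, so $\log H=O(n(L+\log2nl))$.

\emph{Step 3: conclusion.}
By hypothesis, $(H\mu',\mu''/H)$ contains no break value.
If this interval is empty, then $\mu''\le H^2\mu'$, and Lemma \ref{le:proxy} gives a phase with slope $0$.
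Otherwise $\Psi_i$ is a single term on it, and every point of $[\mu',\mu'']$ is within a factor $2H$ of one of its points.
By Lemma \ref{le:proxy}, $x_i(\mu)$ is within a factor $(2nH)^{O(1)}$ of that term on all of $[\mu',\mu'']$.
\end{proof}

\subsection{The hard problems}
Given positive numbers $a,\delta_1,\ldots,\delta_h$ in $\bigcup_kB_k$, consider the LP
\begin{equation}
\begin{aligned}
\min\quad&v_0\\
\text{s.t.}\quad&u_0=\alpha^{-a},\qquad v_0\ge\alpha^{-a}u_0,\\
&0\le u_j\le u_{j-1},\qquad u_j\le v_{j-1},\qquad v_j=\alpha^{-\delta_j}(u_{j-1}+v_{j-1}),\qquad j=1,\ldots,h.
\end{aligned}
\label{eq:hard}
\end{equation}
Its optimal value is $\alpha^{-2a}$.
For $\delta_j=2^{-j}$ it is essentially the program of \cite{ABGJ}.
The link between that program and the iteration of Lemma \ref{le:fold} is made explicit in \cite{KV}.

To write \eqref{eq:hard} as a $G$-problem, replace each product $\alpha^ew_0$ with a chain.
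If $k=\cost(e)$ and $e=\sum_{i=1}^k(g_i-g_i')$ with $g_i,g_i'\in G$, the chain consists of new nonnegative variables $w_1,\ldots,w_k$ and of the equations
\[
\alpha^{g_i'}w_i=\alpha^{g_i}w_{i-1},\qquad i=1,\ldots,k,
\]
so that $w_k=\alpha^ew_0$.
Here $w_0$ stands for $1$, for $u_0$, or for $u_{j-1}+v_{j-1}$, and $u_0,v_1,\ldots,v_h$ are the last variables of their chains.\footnote{Chains also show that the magnitude estimate of \cite[Lemma 1]{FC} does not hold in general. The system $\alpha^{-1}x_1=1$, $\alpha^{-1}x_{i+1}=x_i$ forces $x_n=\alpha^n$, whereas that estimate gives order $\alpha$.}
After adding slack variables, the total number of variables is
\begin{equation}
2\cost(a)+2+3h+\sum_{j=1}^h\cost(\delta_j).
\label{eq:size}
\end{equation}
Every nonzero entry of the data is $\pm\alpha^g$ with $g\in G$.
Each equation contains a variable absent from the previous ones, so the rank is full.
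The choice $v_0=1$, $u_j=\frac12\min\{u_{j-1},v_{j-1}\}$ is strictly feasible, and a bound on $v_0$ bounds all the variables.
The result is therefore a $G$-problem.
It can be padded with variables fixed to $1$.

\begin{proposition}
\label{pr:lower}
Let $\delta_1,\ldots,\delta_h$ approximate a ladder $y_1,\ldots,y_h$, with $h\ge1$ and $a\ge2y_1$.
For problem \eqref{eq:hard}, at least $2^{h-2}$ phases are needed to cover $[\alpha^{-2a},1]$.
A trajectory of degree $d$ that starts at a level at least $1$ and ends with $v_0\lesssim\alpha^{-2a}$ has at least $2^{h-2}/d$ arcs.
This includes every trajectory that crosses $[\alpha^{-2a},1]$.
\end{proposition}
\begin{proof}
Define $U_0=\alpha^{-a}$, $V_0=\alpha^{-2a}+\mu$, and
\[
U_j=\min\{U_{j-1},V_{j-1}\},\qquad V_j=\alpha^{-\delta_j}(U_{j-1}+V_{j-1}).
\]
These values are feasible, and by induction they dominate $u_j,v_j$ at every feasible point with $v_0\le V_0$.
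So they are the values of the functions $\psi_i(\mu)$ for these variables.
By Lemma \ref{le:proxy}, a point that is central at level $\mu$ has $u_j\asymp U_j$ and $v_j\asymp V_j$.
In particular $v_0\asymp\alpha^{-2a}+\mu$, which proves the last sentence of the statement.

Let $z\in(-a,a)$ be real and let $\mu\asymp\alpha^{z-a}$.
Then $V_0/U_0\asymp\alpha^z$, and the identity
\[
\frac{V_j}{U_j}=\alpha^{-\delta_j}\Big(1+\max\Big\{\frac{V_{j-1}}{U_{j-1}},\frac{U_{j-1}}{V_{j-1}}\Big\}\Big)
\]
gives $V_h/U_h\asymp\alpha^{F_h(z)}$.
Let $z_0>z_1>\cdots$ be the $2^{h-1}+1$ points of Lemma \ref{le:fold}, and put $\mu_k=\alpha^{z_k-a}$.
At points that are central at the levels $\mu_0,\mu_1,\ldots$, the ratio $v_h/u_h$ is alternately infinite and infinitesimal.

On a phase, this ratio is within a finite factor of a monotone function of $\mu$.
A phase thus contains at most two of the $\mu_k$, which proves the first claim.

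Along the trajectory, $v_0$ starts above all the $\mu_k$ and ends below them.
By the intermediate value theorem, it takes the values $\mu_0,\mu_1,\ldots$ at successive times.
A central point with $v_0=\mu_k$ has level $\mu\asymp\mu_k$, so $v_h-u_h$ alternates in sign at these times.
On one arc, $v_h-u_h$ is a polynomial of degree at most $d$, and the arc contains at most $d+1\le2d$ of these times.
\end{proof}

\subsection{The tight bound}
\begin{theorem}[Complexity of path following]
\label{th:main}
Let $G\subset\mr$ be finite, with $\max G=0$ and covering constant $K$.
There are constants $c_K,C_K>0$, depending only on $K$, such that the following hold for every $n\ge1$ and every real $W>0$.
\begin{enumerate}
\item[(a)] For every $G$-problem with $n$ variables and every $\mu>0$, the interval $[\mu\alpha^{-W},\mu]$ is a union of at most $C_KN(n,W)$ phases.
If $Q=0$, it is crossed by a trajectory of at most $C_KN(n,W)$ segments.
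\item[(b)] Put $M=c_K\min\{N(n,W),2^{n/8}\}$.
There is a $G$-problem with $n$ variables, $Q=0$, and nonzero entries of the form $\pm\alpha^g$, for which at least $M$ phases are needed to cover $[\alpha^{-W},1]$, and every trajectory of degree $d$ crossing this interval has at least $M/d$ arcs.
\end{enumerate}
In particular, the worst-case number of phases for QP, and of phases and segments for LP, is $\Theta(N(n,W))$ with constants depending only on $l=|G|$.
\end{theorem}
\begin{proof}
(a) Cut the interval at the points $\alpha^e$, $e\in B_{C_0n}$, that it contains.
Their exponents lie in a real interval of length $W$.
By Lemma \ref{le:cover} there are at most $K^jN(n,W)$ of them, for any $j\ge1$ with $2^j\ge C_0$.
Each piece is a phase by Proposition \ref{pr:upper}.
If $Q=0$ the slopes are $0$ and $1$, and Lemma \ref{le:central}(b) applies to the chord of the path over each piece.

(b) One phase and one arc are always needed.
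So any case in which $\min\{N(n,W),2^{n/8}\}$ is bounded in terms of $K$ is settled by taking $c_K$ small.
Hence assume $n\ge4(K'+2)$, with $K'$ as in Lemma \ref{le:cheap}.
Let $k\ge2$ be the largest power of two with $(K'+2)k\le n/2$, and let $S=B_{k/2}\cap[0,W]$.
Since $n<8(K'+2)\cdot k/2$, Lemma \ref{le:cover} gives
\[
|S|\ge K^{-j}N(n,W),\qquad j=\lceil\log_2(8(K'+2))\rceil .
\]
By Lemma \ref{le:ladder}, the set $B_k\cap(0,W]$ contains a ladder of length $h'\ge\log_2|S|$.
Put $h=\min\{h'-2,\lfloor n/8\rfloor-1\}$, so that
\[
2^h\ge\tfrac14\min\{|S|,2^{n/8}\}.
\]
By the initial remark one may assume $h\ge1$.
Let $a$ be the second term of the ladder, and let $y_1,\ldots,y_h$ be the next $h$ terms.
Then $2y_1\le a$ and $2a\le W$.
Let $\delta_1,\ldots,\delta_h$ be the approximation given by Lemma \ref{le:cheap}.
By \eqref{eq:size}, problem \eqref{eq:hard} has at most $(K'+2)k+4h+2\le n$ variables.
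Since $[\alpha^{-2a},1]\subseteq[\alpha^{-W},1]$, Proposition \ref{pr:lower} proves (b).

For the last claim, take $K=(4l)^{l-1}$ and note that $N(n,W)\le(2n+1)^{l-1}$, which is at most $2^{n/8}$ times a constant depending on $l$.
\end{proof}

For LP, an existing algorithm attains the bound up to a polynomial factor whose degree does not depend on $l$.
Theorem 1.1 of \cite{ADLNV} states the following.
Suppose that a primal-dual feasible curve, parametrized by $\mu=x^Ts/n\in(\mu',\mu'')$, consists of $T$ segments and satisfies $x_is_i\ge\gamma\mu$.
Then the method SLLS-IPM, started at a strictly feasible point with $\mu\le\mu''$ and $\|(x_is_i/\mu-1)_i\|_2\le\frac16$, reaches $\mu\le\mu'$ in $O(n^{3/2}T\log(2n/\gamma))$ iterations.

\begin{corollary}
\label{co:algorithm}
On a $G$-problem with $Q=0$ and $L$-bit coefficients, SLLS-IPM, run with exact arithmetic in $\me$ from such a starting point, reduces $\mu$ by a factor $\alpha^W$ in $O\big(C_K\,n^{5/2}(L+\log2nl)\,N(n,W)\big)$ iterations.
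\end{corollary}
\begin{proof}
Take the primal-dual chords over the phases of Theorem \ref{th:main}(a).
They are feasible, and $x^Ts/n$ is affine along each of them because $Q=0$.
On a phase, one of $x_i(\mu),s_i(\mu)$ has slope $0$ and the other has slope $1$.
By the constants in Proposition \ref{pr:upper}, the chords satisfy $x_is_i\ge\gamma\mu$ with $\log(1/\gamma)=O(n(L+\log2nl))$.
The quoted theorem holds in $\me$ by the Transfer Principle.
\end{proof}

\section{Worked examples}
\label{sec:examples}
This section evaluates the bound in four cases.
Let $l\ge2$ and $D=-\min G$.
Two ranges are of special interest.
The choice $W=D$ takes $\mu$ from the largest to the smallest power in the data, which is the range spanned by the $l$ stages of \cite{FC}.
The choice $W\ge nD$ gives the largest count, $N(n,W)=(|B_n|+1)/2$.
By Proposition \ref{pr:lower}, a constant fraction of this count can be needed just to bring the cost function to the order of magnitude of its optimal value.

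The two counts differ by a factor of order $n$:
\begin{equation}
\frac{|B_n|}{2Kn}\le N(n,D)\le\frac{2K|B_n|}{n}.
\label{eq:window}
\end{equation}
For the left inequality, cover $B_n\subset[-nD,nD]$ by $2n$ intervals of length $D$ and use Lemma \ref{le:cover}.
For the right one, the translates of $B_n\cap[0,D]$ by $0,D,\ldots,(n-1)D$ lie in $B_{2n}$ and cover no point more than twice, while $|B_{2n}|\le K|B_n|$.
Table \ref{tab:examples} collects the resulting orders.

\begin{table}[ht]
\centering
\caption{Order of the worst-case number of phases. The constants are absolute in the first two rows and depend on $l$ in the third.}
\label{tab:examples}
\begin{tabular}{|l|c|c|}
\hline
Exponent set $G$ & $W=D$ & $W\ge nD$\\
\hline
$\{0,-1,\ldots,1-l\}$, with $l\le2^{n/9}$ & $l$ & $l\,n$\\
$\{0,-p,-q\}$, with $0<p<q$ coprime integers & $\min\{n,q\}$ & $n\min\{n,q\}$\\
$\{0,-1,-n,\ldots,-n^{l-2}\}$, with $n\ge2$ & $n^{l-2}$ & $n^{l-1}$\\
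\hline
\end{tabular}
\end{table}

\subsection{Example 1: equally spaced exponents}
For $G=\{0,-1,\ldots,1-l\}$, the set $B_k$ consists of the integers of absolute value at most $k(l-1)$.
Hence $K=4$ is a covering constant for every $l$.
Moreover, $N(n,D)=l$ and $N(n,nD)=n(l-1)+1$, both of which are $O(2^{n/8})$ when $l\le2^{n/9}$.
The factor $l$ of \cite{FC} is thus the right count of phases for lowering $\mu$ through $l$ orders.
This first lower bound can also be read from \cite{ABGJ} by clearing denominators.
Reaching the order of magnitude of the optimal value can take $n$ times as many steps.

\subsection{Example 2: three monosemia}
Let $G=\{0,-p,-q\}$ with coprime integers $0<p<q$.
Then $|B_n|\le\min\{(2n+1)^2,2nq+1\}$.
Conversely, the numbers $ip+jq$ with $0\le i<\min\{n,q\}$ and $0\le j<n$ are distinct elements of $B_{2n}$.
So $|B_n|$ has order $n\min\{n,q\}$, uniformly in $p$ and $q$.
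The complexity depends on the arithmetic of the exponents: for $q>n$, the sets $\{0,-q,-2q\}$ and $\{0,-q,-2q-1\}$ have worst cases of order $n$ and $n^2$, respectively.

\subsection{Example 3: the worst exponents}
Let $G=\{0,-1,-n,\ldots,-n^{l-2}\}$ with $n\ge2$, or let the nonzero elements of $G$ be linearly independent over $\mq$.
Their combinations with coefficients in $\{0,\ldots,n-1\}$ are $n^{l-1}$ distinct elements of $B_{ln}$.
So $|B_n|$ has order $n^{l-1}$ for fixed $l$, and \eqref{eq:window} gives the last row of the table.
The next result allows $l$ to grow with $n$, up to the exponential regime of \cite{ABGJ}.

\begin{proposition}
\label{pr:worst}
Let $k=l-1$ satisfy $1\le k\le n/12$.
The worst-case number of phases, over all intervals and all $G$-problems with $n$ variables and $|G|=l$, lies between $\frac14(n/(12k))^k$ and $(Cn/k)^k$, where $C$ is an absolute constant.
The lower bound is attained by an LP with integer exponents, and it also holds for the number of segments of a crossing trajectory.
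\end{proposition}
\begin{proof}
An element of $B_r$ is an integer combination of the $k$ nonzero exponents with coefficients of $\ell_1$-norm at most $2r$.
Hence $|B_r|\le2^k\binom{2r+k}{k}$, and Proposition \ref{pr:upper} gives the upper bound.

Let $q=2^p\ge2$ be the largest power of two with $6kq\le n$, and take $G=\{0,-1,-q,\ldots,-q^{k-1}\}$.
Put $h=pk$, $\delta_j=y_j=2^{h-j}$ and $a=2^h$.
The $\delta_j$ are the numbers $2^iq^r$ with $0\le i<p$ and $0\le r<k$, and $2^iq^r$ has cost at most $2^i$.
Also $\cost(a)\le q$.
So \eqref{eq:size} is at most $2q+2+3pk+kq\le6kq\le n$.
Proposition \ref{pr:lower} gives the lower bound $2^{h-2}=q^k/4$, and $q>n/(12k)$.
\end{proof}

The lower bound has a counterpart over the reals.
Fix $\gamma\in(0,1)$ and replace $\alpha$ with a parameter $t$.
The statement that $q^k/4$ segments are needed to go from $\mu\ge1$ to $\mu\le t^{-2a}$ in the feasible neighborhood $x_is_i\ge\gamma\mu$ is semialgebraic in $t$.
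It holds at $t=\alpha$, hence for all large real $t$.
It therefore applies to ordinary LPs whose nonzero entries take only $l$ distinct absolute values.

\subsection{Example 4: a real feasible region}
For LP, real constraints keep the number of long straight parts quadratic \cite{VY}.
The last example shows that they give no such protection in QP.

\begin{proposition}
\label{pr:orthant}
Let $1\le k\le n/12$.
There is a $G$-problem with $n$ variables and $|G|\le2k+2$ whose only constraint is $x\ge0$, and for which some interval needs at least $\frac14(n/(12k))^k$ phases.
\end{proposition}
\begin{proof}
Take the LP of Proposition \ref{pr:worst}, with equations $Ax=b$ and with all chain links written as $w_i=\alpha^gw_{i-1}$.
Each row then involves at most one nonzero exponent $g$.
For a large real $E$, minimize on $x\ge0$ the convex function
\[
\tilde f(x)=\|Ax-b\|^2+\alpha^{-E}v_0 .
\]
Its exponents are among $0$, $-E$, and the numbers $g$ and $2g$ for the $k$ nonzero exponents of the LP.
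Its minimum lies in $[0,\alpha^{-E-2a}]$.
Let $\psi_i$ and $\tilde\psi_i$ refer to the LP and to the new problem, and let $\mu\in[\alpha^{-2a},1]$.

A feasible point of the LP with $v_0\le\alpha^{-2a}+\mu$ has $\tilde f\le2\alpha^{-E}\mu$.
So $\psi_i(\mu)\le2\tilde\psi_i(\alpha^{-E}\mu)$.
Conversely, a point $x\ge0$ whose value is within $\alpha^{-E}\mu$ of the minimum of $\tilde f$ has $v_0\le\alpha^{-2a}+\mu$ and $\|Ax-b\|^2\le2\alpha^{-E}$.
By Hoffman's bound \cite{Hoffman}, the distance to a nonempty polyhedron is at most the constraint violation times a constant, which is bounded in terms of the dimension and of ratios of minors of the constraint matrix.
So there is a real $R$, independent of $\mu$ and $E$, such that $x$ is within $\alpha^{R-E/2}$ of a feasible point of the LP with $v_0\le\alpha^{-2a}+\mu$.
In particular, the new optimal set is bounded.

Each $\psi_i(\alpha^{-2a})$ is a positive quotient of finite sums of monosemia, so $R$ can be enlarged until all of them are at least $\alpha^{-R}$.
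The choice $E=4R$ then gives $\tilde\psi_i(\alpha^{-E}\mu)\le2\psi_i(\mu)$.
By Lemma \ref{le:proxy}, the phases of the new problem in $[\alpha^{-E-2a},\alpha^{-E}]$ are those of the LP in $[\alpha^{-2a},1]$, multiplied by $\alpha^{-E}$.
\end{proof}

The function $\tilde f$ has the form of a scalarized lexicographic cost with at most $2k+2$ real quadratic objectives.
Their weighted sum is convex, but the objectives are not all convex individually.

\section{Conclusions}
\label{sec:conclusions}
This work started from the factor $l$ in the complexity stated for NA-IPM.
The worst-case number of phases turned out to be governed by the number of orders of magnitude that $n$ products and quotients of the monosemia can generate in the range traversed.
For fixed $l$ this is exact up to constants for every exponent set, and neither a different self-concordant barrier nor arcs of bounded degree can avoid the lower bound.

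Two questions remain open.
The first is the correct degree in $n$ when the feasible region is real: for $l\ge4$, Propositions \ref{pr:worst} and \ref{pr:orthant} place it between $\lfloor l/2\rfloor-1$ and $l-1$.
The second is how much of the polynomial factor in Corollary \ref{co:algorithm} an algorithm must pay on top of the number of phases.

\end{document}
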